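# A Short Proof of the High Order Inverse Function Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an elementary proof of Frankowska's high order inverse mapping theorem: a continuous map from a complete metric space to a uniformly smooth Banach space is locally open at a Hölder rate when its convexified variations contain a fixed ball. A preimage is obtained as the end point of a single sequence, whose length is bounded by a telescoping sum plus a geometric series. No variational principle or regularity criterion is invoked, and the constants are explicit.

**Key words** Inverse function theorem, open mapping principle, high order variation, uniformly smooth space, set-valued map.

## 1 Introduction

The theorem of Ljusternik and Graves [12], [8] says that a $C^1$ map between Banach spaces is open at a linear rate near a point where its derivative is onto. In control theory the domain is often only a metric space, and first order information may be degenerate. Frankowska dealt with both difficulties in the main result of [5]. The notation is recalled in Section 2.

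**Theorem 1.1** ([5, Theorem 4.1]) *Let $G$ be a continuous map from a complete metric space $U$ to a uniformly smooth Banach space $X$. Let $\bar u\in U$, $k\ge1$ and $M,\rho>0$. Suppose that*

$$\rho B\subset\overline{co}\left(\Big(\frac{G(B_h(u))-G(u)}{h^k}\cap MB\Big)+G^{(1)}(u)\right)\tag{1}$$

*whenever $u$ is near $\bar u$ and $h>0$ is small. Then there is $L>0$ such that, for $u$ near $\bar u$, $x$ near $G(\bar u)$ and small $h>0$,*

$$G(u)+Lh^kB\subset G(B_h(u)),\tag{2}$$

$$\operatorname{dist}(u,G^{-1}(x))\le L^{-1/k}\,\|G(u)-x\|^{1/k}.\tag{3}$$

The proof in [5] starts from a sequence of targets $x_i$ for which (2) fails with smaller and smaller constants. It applies Ekeland's principle [4] to each function $\|G(\cdot)-x_i\|^{1/k}$ and expands first the norm and then its $k$-th root. It then chooses scales, depending on $i$, at which the remainder and the Ekeland penalty both tend to zero.

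The theory was developed further in [6] and [7]. Related criteria for nonlinear openness are in [1] and [3]. Ivanov and Zlateva [11] reproved a first order result of [6], which involves no convex hull, using a criterion of Ioffe [9] that rests on Ekeland's principle. We know of no earlier simplification of Theorem 1.1 itself. Our comparison is with the proof in [5]; for [6] and [7] we rely on their abstracts and on later accounts.

The idea of our proof is to account separately for the two summands in (1). Each gives its own way of reducing the residual $r=\|x-G(u)\|$:

i) The contingent variation gives a *slide*, which reduces $r$ by a fixed multiple of the distance travelled.

ii) The quotient of order $k$ gives a *jump*, which travels less than $r^{1/k}$ and reduces $r$ by a fixed factor.

In whatever order the moves occur, the lengths of the slides telescope and the lengths of the jumps are dominated by a geometric series. A greedy sequence of moves therefore ends at a nearby point from which no move is possible. By (1), the residual vanishes there.

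Thus we never need one function whose decrease pays for every move, which is the role of the $k$-th root in [5]. This removes the variational principle, the expansion of the root, the sequence of counterexamples and the balancing of error terms. The only theorem we use is the existence of a norming functional (Hahn–Banach).

The ingredients, taken one at a time, are known. Jumps are the steps of the Ljusternik–Graves iteration. Slides and the greedy choice come from the usual proofs of the principles of Ekeland and Brézis–Browder [4], [2]. Following a non-transitive relation until no move remains is the "long orbit or empty value" method of Ivanov and Zlateva (see [10]); the instance we need takes a few lines and is proved in full. Testing (1) with the norming functional of the residual, at a scale tied to the residual, is Frankowska's idea. Our contribution is the combination of the two moves in one sequence.

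Section 2 contains the definitions and Section 3 the proof. Sections 4 and 5, which that proof does not need, deduce two more theorems of [5].

## 2 Variations and smooth norms

Let $(U,d)$ be a metric space and $X$ a real Banach space with closed unit ball $B$. We write $B_h(u)$ for the closed ball of radius $h$ about $u\in U$, and $\overline{co}$ for the closed convex hull.

**Definition 2.1** ([5]) *For $G:U\to X$, the contingent variation $G^{(1)}(u)$ is the set of $w\in X$ for which there are $t_j\to0+$, $w_j\to w$ and $z_j\in B_{t_j}(u)$ with $G(z_j)=G(u)+t_jw_j$.*

We abbreviate the other summand in (1) as

$$A_h^{k,M}(u)=\frac{G(B_h(u))-G(u)}{h^k}\cap MB .$$

**Definition 2.2** *The space $X$ is uniformly smooth if the nondecreasing function*

$$\omega(t)=\sup\{\,\|e+v\|+\|e-v\|-2\ :\ \|e\|=1,\ \|v\|\le t\,\}$$

*satisfies $\omega(t)/t\to0$ as $t\to0+$.*

Let $\|b\|=r>0$, and let $p\in X^*$ be a norming functional of $b$, that is, $\|p\|=1$ and $\langle p,b\rangle=r$. For every $v\in X$ we have $\|b+v\|+\|b-v\|\le 2r+r\,\omega(\|v\|/r)$ and $\|b+v\|\ge r+\langle p,v\rangle$. Subtracting gives

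$$\|b-v\|\le r-\langle p,v\rangle+r\,\omega(\|v\|/r).\tag{4}$$

## 3 High order inverse of a single-valued map

From now on $U$ is complete and $X$ is uniformly smooth. We prove Theorem 1.1 with explicit neighborhoods.

**Theorem 3.1 (Inverse Mapping Theorem)** *Let $G:U\to X$ be continuous, and let $\bar u\in U$, $k\ge1$, $M,\rho>0$ and $0<\epsilon\le1$. Suppose that (1) holds for all $u\in B_\epsilon(\bar u)$ and $0<h\le\epsilon$. Then there is $L>0$, depending only on $k,M,\rho,\omega$, such that for every $u\in B_{\epsilon/2}(\bar u)$:*

*i) inclusion (2) holds for $0<h\le\epsilon/2$;*

*ii) estimate (3) holds whenever $\|x-G(u)\|\le L(\epsilon/2)^k$.*

Since $G$ is continuous, ii) covers all $u$ near $\bar u$ and all $x$ near $G(\bar u)$.

**Proof** Put $c=\rho/4$. Choose $\tau\in(0,1)$ so small that $\omega(M\tau)\le c\tau$ and $q:=1-c\tau>0$. Set

$$C=\frac1c+\frac1{1-q^{1/k}}>1,\qquad L=C^{-k}.$$

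Fix $u\in B_{\epsilon/2}(\bar u)$, $0<h\le\epsilon/2$ and $x\in G(u)+Lh^kB$. Let $f(y)=\|x-G(y)\|$, so that $f(u)\le Lh^k\le\epsilon^k\le1$. For $y\in U$, let $S(y)$ be the set of $z\in U$ satisfying at least one of the conditions

$$f(z)<f(y)-c\,d(y,z),\tag{slide}$$

$$f(z)<q\,f(y)\quad\text{and}\quad d(y,z)<f(y)^{1/k}.\tag{jump}$$

*Step 1. There is $y\in B_h(u)$ with $f(y)\le f(u)$ and $S(y)=\emptyset$.*

Start from $u_0=u$. As long as $S(u_n)\neq\emptyset$, choose $u_{n+1}\in S(u_n)$ with

$$f(u_{n+1})\le\inf_{S(u_n)}f+2^{-n}.\tag{5}$$

Every move decreases $f$, so by telescoping the slides have total length at most $f(u)/c$. A jump preceded by $j$ jumps has length at most $(q^jf(u))^{1/k}$. Hence

$$\sum_n d(u_n,u_{n+1})\le\frac{f(u)}c+\frac{f(u)^{1/k}}{1-q^{1/k}}\le Cf(u)^{1/k}\le h .$$

If the sequence stops, take its last term as $y$. Otherwise it converges to some $y\in B_h(u)$ with $f(y)\le f(u)$. Suppose that $z\in S(y)$. Since $f$ is continuous and the inequalities defining $S$ are strict, $z\in S(u_n)$ for all large $n$. Letting $n\to\infty$ in (5) gives $f(y)\le f(z)$, which contradicts $z\in S(y)$.

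*Step 2. This point satisfies $G(y)=x$.*

Suppose that $r:=f(y)>0$, and let $p$ be a norming functional of $x-G(y)$. By (4), for $t>0$,

$$G(z)=G(y)+tv\ \text{ and }\ f(z)\ge r-ct\quad\Longrightarrow\quad\langle p,v\rangle\le c+\frac rt\,\omega\Big(\frac{t\|v\|}r\Big).\tag{6}$$

Let $w\in G^{(1)}(y)$, with $t_j,w_j,z_j$ as in Definition 2.1. There is no slide from $y$, so $f(z_j)\ge r-ct_j$. Apply (6) and let $j\to\infty$. Since the $w_j$ are bounded, we obtain $\langle p,w\rangle\le c$.

Let $a\in A_s^{k,M}(y)$, where $s=(\tau r)^{1/k}<r^{1/k}\le\epsilon$. Then $G(z)=G(y)+\tau ra$ for some $z\in B_s(y)$. There is no jump from $y$, so $f(z)\ge qr=r-c\tau r$. Now (6) with $t=\tau r$ gives $\langle p,a\rangle\le c+\omega(M\tau)/\tau\le2c$.

Thus $p\le3c$ on $\overline{co}\,\big(A_s^{k,M}(y)+G^{(1)}(y)\big)$. Since $y\in B_\epsilon(\bar u)$, this set contains $\rho B$, on which the supremum of $p$ is $\rho=4c$. This contradiction proves i).

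Assertion ii) is trivial if $x=G(u)$. Otherwise it follows from i) with $h=(\|x-G(u)\|/L)^{1/k}$. $\square$

**Remark** Slides alone give the first order inclusion of [5, Theorem 3.1], with its exact constant. There the norm is only Gâteaux differentiable away from zero, and $\rho B\subset\overline{co}\,G^{(1)}(y)$ for all $y\in B_\epsilon(\bar u)$. Take $u,h$ as above and $x$ with $f(u)<\rho h$. Choose $c$ with $f(u)/h<c<\rho$ and run Step 1 without jumps. If $r=f(y)>0$, then for $w\in G^{(1)}(y)$ we have

$$r-ct_j\le f(z_j)=r-t_j\langle p,w\rangle+o(t_j).$$

So $p\le c<\rho$ on $G^{(1)}(y)$, which is impossible. Hence $x\in G(B_h(u))$.

## 4 Inverse of a set-valued map

For a set-valued map $G$ and $x\in G(u)$, the set $G^{(1)}(u,x)$ is defined as in Definition 2.1, with the equation replaced by $x+t_jw_j\in G(z_j)$. The following result is stated without proof in [5, Theorem 5.5]. It reduces to Theorem 3.1 by the standard device of projecting from the graph (see [9]).

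**Theorem 4.1** *Let $G$ be a set-valued map from $U$ to $X$ with closed graph, and let $\bar x\in G(\bar u)$, $k\ge1$ and $M,\rho>0$. Suppose that*

$$\rho B\subset\overline{co}\left(\Big(\frac{G(B_h(u))-x}{h^k}\cap MB\Big)+\big(G^{(1)}(u,x)\cap MB\big)\right)\tag{7}$$

*for all $(u,x)\in\operatorname{Graph}G$ near $(\bar u,\bar x)$ and all small $h>0$. Then there is $C>0$ such that*

$$\operatorname{dist}(u,G^{-1}(x'))\le C\|x-x'\|^{1/k}$$

*for all $(u,x)\in\operatorname{Graph}G$ near $(\bar u,\bar x)$ and all $x'$ near $\bar x$.*

**Proof** The graph of $G$ is complete in the metric

$$\delta\big((u,x),(u',x')\big)=\max\Big\{d(u,u'),\ \frac{\|x-x'\|}{2M}\Big\},$$

and the projection $\pi(u,x)=x$ is continuous on it.

If $x+h^ka\in G(z)$ with $d(u,z)\le h\le1$ and $\|a\|\le M$, then $(z,x+h^ka)$ is within $\delta$-distance $h$ of $(u,x)$. If $w\in G^{(1)}(u,x)\cap MB$, then $\|w_j\|\le2M$ for large $j$, so $(z_j,x+t_jw_j)$ is within $\delta$-distance $t_j$ of $(u,x)$.

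Each summand in (7) is therefore contained in the corresponding summand of (1) for $\pi$, and Theorem 3.1 applies to $\pi$. It remains to note that $\operatorname{dist}(u,G^{-1}(x'))\le\operatorname{dist}_\delta((u,x),\pi^{-1}(x'))$. $\square$

## 5 Application: an open mapping principle

Let $G:U\to X$ again be single-valued and continuous. For $l>0$, the variation $G^l(\bar u)$ is the set of vectors whose distance to $(G(B_h(u))-G(u))/h^l$ tends to zero as $u\to\bar u$ and $h\to0+$. Put

$$G^\infty(\bar u)=\bigcup_{\lambda\ge0,\ l>0}\lambda G^l(\bar u).$$

Under the hypotheses below, [5, Theorem 4.3] obtains openness at $\bar u$ by a separate weak compactness argument. These hypotheses in fact imply (1) for some order, and so they yield the Hölder estimate as well.

**Theorem 5.1** *Suppose that $G^\infty(\bar u)=X$. Suppose also that there are $k\ge1$, $M,\rho>0$ and a compact set $Q\subset X$ such that*

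$$\rho B\subset\overline{co}\,\big(A_h^{k,M}(u)+G^{(1)}(u)\big)+Q$$

*for all $u$ near $\bar u$ and all small $h>0$. Then the conclusions of Theorem 1.1 hold with some $K\ge k$ in place of $k$.*

**Proof** Cover $Q$ by finitely many balls $\lambda_iv_i+\frac\rho4B$, with $\lambda_i\ge0$ and $v_i\in G^{k_i}(\bar u)$. Set

$$K=\max_i\{k,k_i\},\qquad\Lambda=\max_i\{1,\lambda_i\},\qquad N=\max_i\{M,\|v_i\|+\rho\}.$$

Let $D=\overline{co}\,\big(A_h^{K,N}(u)+G^{(1)}(u)\big)$, and note that both summands contain $0$.

For $0<l\le K$ and $0<h\le1$, the number $s=h^{K/l}$ is at most $h$, so $A_s^{l,N}(u)\subset A_h^{K,N}(u)$. Take $u$ near $\bar u$ and $h$ small. The case $l=k$ gives $\rho B\subset D+Q$. The case $l=k_i$ shows that $D$ contains a point within $\rho/(4\Lambda)$ of $v_i$. Since $D$ is convex and contains $0$, we get $Q\subset\Lambda D+\frac\rho2B$, and therefore

$$\rho B\subset(1+\Lambda)D+\tfrac\rho2B .$$

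Hence $\sup_Dp\ge\rho/(2+2\Lambda)$ for every $p\in X^*$ of norm one. By separation, $D\supset\frac{\rho}{2+2\Lambda}B$. This is condition (1) of order $K$, and Theorem 3.1 applies. $\square$
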